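# Spectral-GD Reaches Zero Neural Loss at Nearly Quadratic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-GD, the full-batch and momentum-free form of Muon, is known to train a two-layer ReLU network to loss $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps at width $\Omega(n^5/(\lambda_0^4\delta^3))$. Under the same assumptions we reduce the width to $\widetilde O(n(n+q^3)/\lambda_0^4)$, where $q$ counts the inputs that are almost opposite to another input. The width is therefore nearly quadratic in $n$ whenever $q=O(n^{1/3})$, and it is always polylogarithmic in $1/\delta$. With geometrically decaying steps, the loss tends to zero at a linear rate. The same width suffices with momentum and, for momentum close enough to one, with mini-batches of any size. The main tool is a relative perturbation bound for the gradient in nuclear norm, and we show that the exponent $2$ is optimal for this bound.

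## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along an orthogonalized average of past gradients. Removing momentum, sampling and approximation leaves *Spectral-GD*, which is steepest descent for the spectral norm (Bernstein & Newhouse, 2024). If the gradient has compact SVD $G_t=U\Sigma V^\top$, the update is

$$W_{t+1}=W_t-\eta_t\,\mathrm{Polar}(G_t),\qquad \mathrm{Polar}(G_t):=UV^\top,\qquad \mathrm{Polar}(0):=0. \tag{1}$$

We ask how wide a ReLU network has to be for this update to fit an arbitrary dataset.

**Existing theory for Spectral-GD and Muon.** The closest work is Anonymous (2026), whose model and assumptions we keep. Let $n$ be the sample size, $\lambda_0$ the least eigenvalue of the limiting kernel, and $\delta$ the failure probability. That paper proves that Spectral-GD with a constant step reaches loss $\varepsilon$ at width $\Omega(n^5/(\lambda_0^4\delta^3))$, in $T=O(n^{3/2}/(\lambda_0\sqrt{\varepsilon\delta}))$ steps. Its theorem is stated for all $t\ge T$, but its proof controls the iterates only up to time $T$.

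Roy & Chakraborty (2026) obtain a hitting-time bound at the same width for full-batch Muon with Newton–Schulz orthogonalization. Both papers leave mini-batches open. Geometric step decay is known to give Spectral-GD a linear rate in matrix factorization (Ma et al., 2026) and on a class of sharp convex problems (Yang et al., 2026). We borrow that schedule.

**The neural tangent kernel regime.** Kernel-regime proofs (Jacot et al., 2018; Du et al., 2019) show that the network's Jacobian changes little near initialization. For gradient descent, Euclidean estimates suffice. The polar factor causes two further difficulties:

- Its steps have unit spectral norm, so their Frobenius norm can be as large as $\sqrt n$.
- It gives all singular directions equal weight, so gradient errors have to be measured in nuclear norm.

Converting either norm to the Frobenius norm loses powers of $n$. We work with the spectral and nuclear norms directly. To do so, we adapt the high–low frequency method of incidence geometry (Guth, Solomon & Wang, 2019) to matrix-valued sums over the activation boundaries.

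**Theorem (Informal Statement of the Main Result).** *Take $n$ unit inputs with $\lambda_0>0$ and bounded labels, and suppose that $O(n^{1/3})$ of the inputs are almost opposite to another input. At width $m=\widetilde\Omega(n^2/\lambda_0^4)$, with probability at least $1-\delta$, Spectral-GD with one geometric step schedule has loss at most $\varepsilon$ at all times after $\widetilde O((n/\lambda_0)\log(1/\varepsilon))$, for every $\varepsilon\in(0,1/2)$.*

**Comparison with depth-two NTK guarantees.** The results below train only the first layer. Here $X$ is the data matrix, and logarithmic factors in the width are omitted.

| Work | Method | Width | Steps in terms of $\varepsilon$ |
|---|---|---|---|
| Du et al. (2019) | GD | $n^6/(\lambda_0^4\delta^3)$ | $\log(1/\varepsilon)$ |
| Song & Yang (2019) | GD | $n^4/\lambda_0^4$ | $\log(1/\varepsilon)$ |
| Oymak & Soltanolkotabi (2020) | GD | $n\lVert X\rVert_2^6/\lambda_0^4$ | $\log(1/\varepsilon)$ |
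| Anonymous (2026) | Spectral-GD | $n^5/(\lambda_0^4\delta^3)$ | $\varepsilon^{-1/2}$ |
| Roy & Chakraborty (2026) | full-batch Muon | $n^5/(\lambda_0^4\delta^3)$ | $\varepsilon^{-1/2}$ |
| Theorem 3.1 | Spectral-GD, mini-batch Muon | $n(\min\{n,\lVert X\rVert_2^6\}+q^3)/\lambda_0^4$ | $\log(1/\varepsilon)$ |

For gradient descent, quadratic or smaller widths have also been obtained in other settings. These use further assumptions on the data (Song & Yang, 2019; Razborov, 2022), a trained output layer (Nguyen, 2021), or a coupled initialization (Munteanu et al., 2022).

**Organization.** Section 2 gives the setup and Section 3 the results. Section 4 states four lemmas and deduces the main theorem from them. Appendix A proves the lemmas, Appendix B treats Newton–Schulz steps, and Appendix C proves the optimality statement.

## 2 Mathematical Setup

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. We put $D_v=\mathrm{diag}(v)$, and $\mathbf 1_i$ is the $i$-th coordinate vector. Logarithms are natural.

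**Model and loss.** The matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ has unit columns, and the labels satisfy $|y_i|\le B$. For $W=[w_1,\dots,w_m]$ and $\sigma(z)=\max\{z,0\}$, set

$$u_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad L(W)=\tfrac12\|y-u(W)\|_2^2,\qquad e_t=y-u(W_t).$$

**Selected ReLU derivative.** We take $\sigma'(z)=\mathbb 1\{z\ge0\}$. The gate matrix $S(W)\in\{0,1\}^{n\times m}$ has entries $\sigma'(w_r^\top x_i)$. For $S\in\mathbb R^{n\times m}$ and $e\in\mathbb R^n$, define

$$\Gamma(S,e)=m^{-1/2}XD_eSD_a .$$

The selected gradient at $W_t$ is $-\Gamma(S(W_t),e_t)$. We abbreviate $S^0=S(W_0)$, $\Gamma_0(e)=\Gamma(S^0,e)$ and $z_{ir}=w_r(0)^\top x_i$.

**The update.** Fix a momentum $\beta\in[0,1)$ and a number $K\ge1$ of batches per epoch. In epoch $j$, the batches $I_{jK},\dots,I_{jK+K-1}$ form an arbitrary partition of $[n]$. Random reshuffling is one example. Starting from the full gradient $M_{-1}=-\Gamma_0(e_0)$, we iterate

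$$G_t=-K\sum_{i\in I_t}e_{t,i}\,\Gamma(S(W_t),\mathbf 1_i),\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta_t\,\mathrm{Polar}(M_t). \tag{2}$$

The case $K=1$, $\beta=0$ is Spectral-GD.

### 2.1 NTK definitions

**Definition 1 (Infinite-width NTK).** With $\theta_{ij}=\arccos(x_i^\top x_j)$, let

$$H^\infty_{ij}=\mathbb E_{w\sim\mathcal N(0,I)}\big[x_i^\top x_j\,\sigma'(w^\top x_i)\sigma'(w^\top x_j)\big]=\cos\theta_{ij}\,\frac{\pi-\theta_{ij}}{2\pi},$$

and let $\lambda_0=\lambda_{\min}(H^\infty)$. The diagonal entries are $1/2$, so $\lambda_0\le1/2$.

**Definition 2 (Almost opposite inputs).** Indices $i,j$ are *partners* if $\theta_{ij}>\pi-\lambda_0$. Let $Q$ be the set of indices that have a partner, and let $q=|Q|$.

We have $q=0$ if the inputs are entrywise nonnegative, or if they share a bias coordinate of size at least $\lambda_0/2$. In every case $q\le\min\{n,3d\}$; see Appendix A.1.

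### 2.2 Assumptions

**Assumption 1.** The data are fixed. The weights $w_r(0)\sim\mathcal N(0,I_d)$ and $a_r\sim\mathrm{Unif}\{\pm\alpha\}$ are mutually independent, and the $a_r$ are not trained.

**Assumption 2.** $\lambda_0>0$.

## 3 Main Result: Linear Convergence at Nearly Quadratic Width

For $\delta\in(0,1)$, put

$$\ell=\log\frac{10n}{\lambda_0\delta},\qquad R_0=\sqrt n\,\big(B+\alpha\sqrt{2\ell}\big).$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$m\ \ge\ C\,\ell^5\Big(\ell+\frac{B^2}{\alpha^2}\Big)\,\frac{n\big(\min\{n,\|X\|_2^6\}+q^3\big)}{\lambda_0^4}. \tag{3}$$

*Then, with probability at least $1-\delta$, the following holds simultaneously for all runs of (2). Suppose that*

$$(K-1)(1-\beta)\le\frac1{200}\sqrt{\frac{\lambda_0}{n}},\qquad 0\le\eta_t\le\frac{(1-\beta)\sqrt{\lambda_0}}{20\alpha n}\,\rho_t,\qquad\text{where }\ \rho_t:=R_0-\frac{\alpha\sqrt{\lambda_0}}4\sum_{j<t}\eta_j. \tag{4}$$

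*Then $\|e_t\|_2\le\rho_t$ for all $t\ge0$.*

*In particular, let $\gamma=(1-\beta)\lambda_0/(80n)$ and $\eta_t=\dfrac{4\gamma R_0}{\alpha\sqrt{\lambda_0}}(1-\gamma)^t$. Then $W_t$ converges to a zero of $L$, and for every $\varepsilon>0$,*

$$L(W_t)\le\varepsilon\qquad\text{for all }\ t\ge\frac{40n}{(1-\beta)\lambda_0}\log\frac{R_0^2}{2\varepsilon}. \tag{5}$$

For full batches the first condition in (4) is automatic. The width (3) is:

- nearly quadratic in $n$ when $q=O(n^{1/3})$, which includes every dataset with $d=O(n^{1/3})$;
- nearly linear in $n$ when $q$ and $\|X\|_2$ are bounded;
- at most $\widetilde O(n^4/\lambda_0^4)$ in all cases.

The gain in width does not rely on step decay. For Spectral-GD, the constant step $\eta=\sqrt{2\lambda_0\varepsilon}/(20\alpha n)$ satisfies (4) until $\rho_t$ drops below $\sqrt{2\varepsilon}$. It therefore reaches loss $\varepsilon$ within $\lceil 80nR_0/(\lambda_0\sqrt{2\varepsilon})\rceil$ steps.

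The proof also covers inexact orthogonalization.

**Corollary 3.2.** *Replace $\mathrm{Polar}$ in (2) by a map $\mathcal O$ such that $\|\mathcal O(M)\|_F\le1$ and $\langle M,\mathcal O(M)\rangle\ge\kappa\|M\|_F$, for some $\kappa\in(0,1]$. Then Theorem 3.1 holds at width*

$$m\ge C_\kappa\,\ell^5(\ell+B^2/\alpha^2)\,n^2/\lambda_0^4,$$

*with $\kappa^2\lambda_0$ in place of $\lambda_0$ in (4), in (5) and in the geometric schedule. A constant multiple of Muon's five-step Newton–Schulz map is such a map, with an absolute $\kappa$.*

## 4 Intermediate Lemmas

Dividing $a$ and $y$ by $\alpha$ does not change the iterates, so from now on $\alpha=1$. Write $\lambda=\lambda_0$, and let $\Pi$ be the coordinate projection onto $[n]\setminus Q$. Define

$$R=\frac{4R_0}{\sqrt\lambda},\qquad \mu=\frac{\lambda}{30\sqrt\ell},\qquad \chi=\min\{n^{1/3},\|X\|_2^2\},\qquad p=\frac{\mu}{3\cdot48^2\,(q+\chi)}.$$

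**Definition 3.** An *envelope* is a family of positive semidefinite (PSD) matrices $V_1,\dots,V_m\in\mathbb R^{d\times d}$ with $\frac1m\sum_rV_r\preceq I$. We write $v_{ir}=(x_i^\top V_rx_i)^{1/2}$. A matrix $S\in[0,1]^{n\times m}$ is *admissible* if, for some envelope, $S_{ir}=S^0_{ir}$ whenever $|z_{ir}|>Rv_{ir}/\sqrt m$.

For example, $S(W)$ is admissible whenever $\|W-W_0\|_2\le R$: take $V_r=mR^{-2}(w_r-w_r(0))(w_r-w_r(0))^\top$. The definition also allows different rows of $S$ to come from different iterates, as they do with mini-batches.

**Lemma 4.1 (Initialization).** *Under (3), with probability at least $1-\delta/2$, all of the following hold.*

- *(a) $\|e_0\|_2\le R_0$.*
- *(b) $\|\Gamma_0(e)\|_F\ge\sqrt{\lambda/2}\,\|e\|_2$ for all $e$.*
- *(c) $\sqrt\mu\,\|XD_e\Pi\|_*\le3\|\Gamma_0(e)\|_*$ for all $e$.*
- *(d) For each $i$, at most $2pm$ indices $r$ have $|z_{ir}|\le p$.*

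The proof is in Appendix A.2.

**Lemma 4.2 (Weighted Count of Changed Gates).** *For every $c_0\in(0,1)$ there is a constant $C_1$, depending only on $c_0$, with the following property. Let $\Lambda=C_1\ell^{3/2}/\lambda$ and $\tau=(n\Lambda^3)^{-1/2}$, and suppose $m\ge5n\ell/\tau$. Then, with probability at least $1-\delta/2$, every envelope and every $\omega\in[0,\infty)^n$ satisfy*

$$\frac1m\sum_{r=1}^m\sum_{i=1}^n\omega_i\,v_{ir}\,\mathbb 1\{|z_{ir}|\le\tau v_{ir}\}\ \le\ \frac{c_0}2\sqrt\mu\,\|XD_\omega\|_*. \tag{6}$$

The proof is in Appendix A.3.

**Lemma 4.3 (Relative Stability in Nuclear Norm).** *Under (3), there is an event $\mathcal E$ of probability at least $1-\delta$ on which (a)–(d) hold and*

$$\|\Gamma(S,e)-\Gamma_0(e)\|_*\le\tfrac1{12}\|\Gamma_0(e)\|_*\qquad\text{for all admissible }S\text{ and all }e\in\mathbb R^n. \tag{7}$$

The proof is in Appendix A.4.

**Lemma 4.4 (Residual Descent).** *Suppose that $\mathcal E$ holds, that the first condition in (4) holds, and that the steps are nonnegative with $\sum_t\eta_t\le R$. Then, for every $t$,*

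$$\|e_{t+1}\|_2^2\le\|e_t\|_2^2-\sqrt\lambda\,\eta_t\|e_t\|_2+5n\,\eta_t\sum_{j=0}^t\beta^{t-j}\eta_j. \tag{8}$$

The proof is in Appendix A.5.

### 4.1 Proof of the training guarantee

*Proof of Theorem 3.1.* Fix an initialization in $\mathcal E$ and a run satisfying (4).

**Step 1: total step length.** By (4), $\rho_{t+1}\ge(1-\gamma)\rho_t$, so every $\rho_t$ is positive. Hence $\sum_t\eta_t\le4R_0/\sqrt\lambda=R$, and Lemma 4.4 applies at all times.

**Step 2: the momentum term.** For $j\le t$ we have $\rho_j\le(1-\gamma)^{-(t-j)}\rho_t$. Since $\gamma\le(1-\beta)/2$,

$$\sum_{j\le t}\beta^{t-j}\eta_j\le\frac{(1-\beta)\sqrt\lambda\,\rho_t}{20n}\cdot\frac{1-\gamma}{1-\gamma-\beta}\le\frac{\sqrt\lambda\,\rho_t}{10n}.$$

Thus (8) gives $\|e_{t+1}\|_2^2\le h(\|e_t\|_2)$, where

$$h(s)=s^2-\sqrt\lambda\,\eta_ts+\tfrac12\sqrt\lambda\,\eta_t\rho_t.$$

**Step 3: induction.** Part (a) gives $\|e_0\|_2\le\rho_0$. Suppose $\|e_t\|_2\le\rho_t$. The function $h$ is convex, and $h(0)\le h(\rho_t)$ because $\sqrt\lambda\,\eta_t\le\rho_t$. Therefore

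$$\|e_{t+1}\|_2^2\le h(\rho_t)=\rho_t^2-\tfrac12\sqrt\lambda\,\eta_t\rho_t\le\big(\rho_t-\tfrac14\sqrt\lambda\,\eta_t\big)^2=\rho_{t+1}^2.$$

**Step 4: the geometric schedule.** This schedule has $\rho_t=R_0(1-\gamma)^t$ and meets the step bound in (4) with equality. So $L(W_t)\le\frac12R_0^2e^{-2\gamma t}$, which gives (5). The steps are summable, so $W_t$ converges. The limit has zero loss by continuity. ∎

### 4.2 The quadratic width is needed for stability

**Proposition 4.5.** *Let $d\ge2$ and $n=2^{d-1}$, and take the inputs $d^{-1/2}(1,\epsilon_2,\dots,\epsilon_d)$ with $\epsilon_j\in\{\pm1\}$. Then $\lambda_0\ge1/(40d)$. If*

$$n\le m\le \frac{n^2}{120^2d^5},$$

*then, with probability at least $1-\exp(-n/(48\sqrt d))$, there are $e$ and $W$ with $\|W-W_0\|_F\le\sqrt n$ and*

$$\|\Gamma(S(W),e)-\Gamma_0(e)\|_*\ \ge\ \sqrt d\ \ge\ \|\Gamma_0(e)\|_*.$$

The proof is in Appendix C. On these data, for fixed $B$ and $\delta$, the bound (7) holds at width $n^2\,\mathrm{polylog}(n)$ and fails at width $n^2/\mathrm{polylog}(n)$.

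## 5 Conclusion

Measuring gradient errors relative to the nuclear norm lowers the sufficient width for Spectral-GD from $n^5$ to $n(n+q^3)$, up to logarithms and with the same power of $\lambda_0$. The same estimate gives linear convergence and handles momentum and mini-batches.

Three questions remain open. We do not know whether the term $q^3$ can be removed for exact polar steps. Proposition 4.5 concerns the stability bound, and it does not show that training fails below quadratic width. Finally, our guarantee for all times uses summable steps, so it does not cover a constant step continued forever.

## A Proofs of the Intermediate Lemmas

### A.1 Preliminaries

**Matrix Chernoff.** We use two consequences of Tropp (2012, Theorem 1.1). Let $Y$ be a sum of independent PSD matrices of size $k\times k$, each of norm at most $L_0$. Then

$$\begin{aligned}\mathbb EY\succeq\nu I&\ \Longrightarrow\ \mathbb P\{\lambda_{\min}(Y)\le\nu/2\}\le ke^{-\nu/(8L_0)},\\ \mathbb EY\preceq\nu I&\ \Longrightarrow\ \mathbb P\{\lambda_{\max}(Y)\ge2\nu\}\le ke^{-\nu/(3L_0)}.\end{aligned} \tag{9}$$

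We also note that $ne^{-\ell}\le\delta/20$.

**A rank-one bound.** The matrix $\Gamma(S,e)$ is a sum of one rank-one matrix per sample. Hence

$$\|\Gamma(S,e)\|_*\le m^{-1/2}\sum_i|e_i|\,\|S_{i\cdot}\|_2. \tag{10}$$

**The arcsine series.** On $[-1,1]$ we have $\arcsin x=\sum_{k\ge0}\mathsf a_kx^{2k+1}$, where $\mathsf a_k=\binom{2k}k4^{-k}/(2k+1)$. For $k\ge1$ we have $\mathsf a_k\ge k^{-3/2}/6$. So, for $k_0\ge1$,

$$\sum_{k\ge k_0}\mathsf a_k\ge\frac1{3\sqrt{k_0}}. \tag{11}$$

The entrywise powers $(X^\top X)^{\circ k}$ are PSD by the Schur product theorem. In particular,

$$H^\infty=\tfrac14X^\top X+H',\qquad H'=\frac1{2\pi}\sum_{k\ge0}\mathsf a_k(X^\top X)^{\circ(2k+2)}\succeq0. \tag{12}$$

**Separation.** Let $i\ne j$ and $\theta=\theta_{ij}$. Testing $H^\infty$ on $(\mathbf 1_i-\mathbf 1_j)/\sqrt2$ gives

$$\lambda\le\frac{1-\cos\theta}2+\frac{\theta\cos\theta}{2\pi}\le\frac{\theta^2}4+\frac\theta{2\pi}.$$

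Since $\lambda\le1/2$, this forces $\theta>2\lambda$. Two partners of one index would be at angle less than $2\lambda$ from each other, so each index has at most one partner. Moreover,

$$|x_i^\top x_j|\le\cos\lambda\qquad\text{if }i\ne j\text{ are not partners}. \tag{13}$$

**The bound $q\le3d$.** The vectors $(\mathbf 1_i-\mathbf 1_j)/\sqrt2$, one for each pair of partners, are orthonormal. They span a space $\mathcal U$ of dimension $q/2$. With $\phi=\pi-\theta_{ij}<\lambda$, the quadratic form of $H'$ at such a vector equals

$$\frac{1-\cos\phi}4+\frac{\phi\cos\phi}{2\pi}\le\frac\lambda4.$$

So $H'$ has trace at most $q\lambda/8$ on $\mathcal U$. On unit vectors of $\mathcal U\cap\ker X$ the form is at least $\lambda$, and this subspace has dimension at least $q/2-d$. Hence $q/2-d\le q/8$, which gives $q\le3d$.

### A.2 Initialization

*Proof of Lemma 4.1.* We have $R^2\le64n(\ell+B^2)/\lambda$. For $C$ large enough, (3) therefore implies

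$$m\ge64n(q+1)\ell/\mu,\qquad m\ge R^2/p^3. \tag{14}$$

**Part (a).** We have $\mathbb Ee^{sa_r\sigma(z_{ir})}=\frac12+\frac12e^{s^2/2}\le e^{s^2/2}$. So $\max_i|u_i(W_0)|\le\sqrt{2\ell}$, except with probability $2ne^{-\ell}$.

**Part (b).** Let $g_r$ be column $r$ of $S^0$. Then

$$\|\Gamma_0(e)\|_F^2=e^\top\Big(\frac1m\sum_rD_{g_r}X^\top XD_{g_r}\Big)e.$$

Each summand has mean $H^\infty$ and norm at most $n$. Since $m\ge8n\ell/\lambda$, (9) bounds the failure probability by $ne^{-\ell}$.

**Part (c).** We use the known method of keeping only high entrywise powers (see Oymak & Soltanolkotabi, 2020; Becchetti et al., 2026), modified to allow for partners. Let $\Phi=\mathbb E\,g_rg_r^\top$, so that

$$\Phi_{ij}=\frac14+\frac1{2\pi}\arcsin(x_i^\top x_j).$$

Put $k_0=\lceil2\ell/\lambda^2\rceil\le2.1\,\ell/\lambda^2$ and $\vartheta=1/(4(q+1))$.

For $k\ge k_0$ we have $(\cos\lambda)^{2k+1}\le e^{-2\ell}\le1/(400n^2)$. By (13), the matrix $(X^\top X)^{\circ(2k+1)}$ is thus the sum of its PSD block on $Q\times Q$, the matrix $\Pi$, and a matrix of norm at most $1/(400n)\le\vartheta$. It is therefore $\succeq\Pi-\vartheta I$.

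By (11), $\frac1{2\pi}\sum_{k\ge k_0}\mathsf a_k\ge\mu$. Keep total weight $\mu$ from these terms and discard the remaining PSD terms. This gives

$$\Phi':=\Phi+\mu\vartheta I\succeq\mu\Pi .$$

The matrices $\Phi'^{-1/2}(g_rg_r^\top+\mu\vartheta I)\Phi'^{-1/2}$ have mean $I$ and norm at most $2n/(\mu\vartheta)$. Let $\widehat\Phi=\frac1m\sum_rg_rg_r^\top$. By (9) and (14), except with probability $ne^{-\ell}$, we have $\widehat\Phi+\mu\vartheta I\succeq\frac\mu2\Pi$. Since $\vartheta\le1/4$, it follows that

$$\tfrac\mu4\Pi\preceq\widehat\Phi+\mu\vartheta(I-\Pi).$$

Multiply by $XD_e$ on the left and by its transpose on the right, noting that $XD_e\widehat\Phi D_eX^\top=\Gamma_0(e)\Gamma_0(e)^\top$. The trace of the square root is monotone, so

$$\begin{aligned}\tfrac{\sqrt\mu}2\|XD_e\Pi\|_*&\le\big\|\big[\,\Gamma_0(e),\ \sqrt{\mu\vartheta}\,XD_e(I-\Pi)\,\big]\big\|_*\\&\le\|\Gamma_0(e)\|_*+\sqrt{\mu\vartheta q}\,\|e\|_2\ \le\ \tfrac32\|\Gamma_0(e)\|_*.\end{aligned}$$

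The last step uses (b), $\vartheta q\le1/4$ and $\mu\le\lambda/2$.

**Part (d).** We have $\mathbb P\{|z_{ir}|\le p\}\le p$ and $pm\ge R^2\ge3\ell$. The scalar case of (9) and a union bound give failure probability at most $ne^{-\ell}$.

The total failure probability is at most $5ne^{-\ell}\le\delta/2$. ∎

### A.3 The weighted count of changed gates

*Proof of Lemma 4.2.* We majorize the indicator using the function $(z^2+s^2)^{-1/2}$ and split this function by frequency. The low frequencies are bounded pointwise. The high frequencies of different inputs are almost orthogonal.

Put $\Omega=3\sqrt\ell/\lambda$, and let

$$\mathcal S=\{2^j\tau:\ j\in\mathbb Z_{\ge0},\ 2^j\tau<1/\Lambda\},\qquad J=|\mathcal S|.$$

For $C_1\ge1$ we have $\log(3/\tau)\le(3+\log C_1)\ell$ and $1\le J\le2\log(3/\tau)$. We can therefore fix $C_1$, depending only on $c_0$, so that

$$1+\Omega\log(3/\tau)\le\Lambda,\qquad 56\sqrt{J/\Lambda}\le\tfrac{c_0}2\sqrt\mu. \tag{15}$$

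**Part 1: the frequency split.** For $s\in\mathcal S$, let $\varphi_s(z)=(z^2+s^2)^{-1/2}\,\mathbb 1\{|z|\le1\}$. Then

$$\|\varphi_s\|_{L^1}\le2\log(3/s),\qquad \sqrt s\,\|\varphi_s\|_{L^1}\le\sqrt8,\qquad \|\varphi_s\|_{L^2}^2\le\pi/s.$$

The first and third bounds follow by direct integration, and the second from $z^2+s^2\ge2s|z|$. With $\widehat\varphi(\xi)=\int\varphi(z)e^{-\mathrm i\xi z}dz$, define the real functions

$$\bar\varphi_s(z)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\widehat\varphi_s(\xi)e^{\mathrm i\xi z}\,d\xi,\qquad \psi_s=\sqrt s\,(\varphi_s-\bar\varphi_s).$$

By (15), $|\bar\varphi_s|\le\Omega\|\varphi_s\|_{L^1}/\pi\le\Lambda-1$. So, for every real $z$,

$$(z^2+s^2)^{-1/2}\le\Lambda+s^{-1/2}\psi_s(z),\qquad \psi_s(z)^2\le4/s. \tag{16}$$

Also, $\widehat\psi_s$ vanishes on $[-\Omega,\Omega]$, $|\widehat\psi_s|\le\sqrt8$, and $\|\psi_s\|_{L^2}^2\le\pi$.

**Part 2: almost orthogonality.** Let $\Psi_r=(\psi_s(z_{ir}))_{i\in[n],\,s\in\mathcal S}\in\mathbb R^{nJ}$. We first bound $\mathbb E\Psi_r\Psi_r^\top$. Its diagonal entries are at most $\pi/\sqrt{2\pi}\le2$.

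Suppose $i\ne j$ are not partners. By (13),

$$\|\xi x_i+\xi'x_j\|_2^2\ge(1-\cos\lambda)(\xi^2+\xi'^2)\ge\tfrac{\lambda^2}4(\xi^2+\xi'^2).$$

Apply Plancherel's identity in $\mathbb R^2$ to $\psi_s\otimes\psi_{s'}$ and the joint density of $(z_{ir},z_{jr})$. The Fourier transform of that density is $\exp(-\|\xi x_i+\xi'x_j\|_2^2/2)$. We obtain

$$|\mathbb E\,\psi_s(z_{ir})\psi_{s'}(z_{jr})|\le\frac8{4\pi^2}\Big(\int_{|\xi|>\Omega}e^{-\lambda^2\xi^2/8}d\xi\Big)^2\le\frac{16}{\pi\lambda^2}e^{-9\ell/4}\le\frac1n.$$

Group each index with its partner, if it has one. Each resulting diagonal block of $\mathbb E\Psi_r\Psi_r^\top$ is PSD with trace at most $4J$. The entries outside these blocks have absolute row sums at most $J$. Hence $\mathbb E\Psi_r\Psi_r^\top\preceq5J\,I$.

By (16), $\|\Psi_r\|_2^2\le8n/\tau$. So (9) gives $\frac1m\sum_r\Psi_r\Psi_r^\top\preceq10J\,I$, except with probability

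$$nJ\exp\Big(-\frac{5Jm\tau}{24n}\Big)\le nJe^{-J\ell}\le ne^{-\ell}\le\delta/2.$$

On this event, all scalar coefficients $c_{is}$ satisfy

$$\frac1m\sum_r\Big\|\sum_{i,s}\psi_s(z_{ir})\,c_{is}\Big\|_F^2\le10J\sum_{i,s}\|c_{is}\|_F^2. \tag{17}$$

Summing over entries shows that (17) also holds for matrix coefficients. The rest of the proof is deterministic.

**Part 3: a change of metric.** We may assume $\omega\ne0$. Discard the indices with $\omega_i=0$, and compress the envelope to the span of the remaining inputs. This leaves the $v_{ir}$ unchanged. Rescale $\omega$ so that $\|XD_\omega\|_*=1$.

On that span, $A=(XD_\omega^2X^\top)^{1/2}$ is positive definite with trace one. Put

$$\tilde x_i=A^{-1/2}x_i,\qquad d_i=\|\tilde x_i\|_2^2,\qquad \nu_r^2=\mathrm{tr}(AV_r).$$

Then

$$d_i\ge1,\qquad \sum_i\omega_i^2d_i=1,\qquad \frac1m\sum_r\nu_r^2\le1. \tag{18}$$

These follow, in order, from $A\preceq I$, from $\mathrm{tr}(A^{-1}A^2)=1$, and from the envelope condition.

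Let $b_i\in\{1,2,4,\dots\}$ satisfy $b_i^4\le d_i<16b_i^4$. Let $N_r$ be the least element of $\{1,2,4,\dots\}$ with $N_r\ge\nu_r$, so that $N_r^2\le1+4\nu_r^2$. Then

$$\sum_i\omega_i^2b_i^4\le1,\qquad \sum_i\omega_ib_i^2\le\sqrt n,\qquad \frac1m\sum_rN_r^2\le5,\qquad \frac1m\sum_rv_{ir}^2\le1. \tag{19}$$

For $N\in\{1,2,4,\dots\}$, define the scale $s_{iN}=\tau Nb_i$.

**Part 4: a pointwise majorant.** Fix $(i,r)$, and write $z,v,b,N,s$ for $z_{ir},v_{ir},b_i,N_r,s_{iN_r}$. If $|z|\le\tau v$, then $z^2+s^2\le\tau^2(N^2b^2+v^2)$. Hence, in all cases,

$$v\,\mathbb 1\{|z|\le\tau v\}\le\frac{\tau(N^2b^2+v^2)}{\sqrt{z^2+s^2}}.$$

We bound the two terms separately, with different thresholds on $s$. Below the threshold we use (16), and otherwise we use $(z^2+s^2)^{-1/2}\le1/s$:

$$\frac{\tau N^2b^2}{\sqrt{z^2+s^2}}\le\tau\Lambda b^2N^2+\mathbb 1\Big\{s<\frac1\Lambda\Big\}\,Nb\sqrt s\,\psi_s(z),$$

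$$\frac{\tau v^2}{\sqrt{z^2+s^2}}\le\tau\Lambda b^2v^2+\mathbb 1\Big\{s<\frac1{\Lambda b^2}\Big\}\,\frac{\sqrt s}{Nb}\,v^2\,\psi_s(z).$$

For each $N\in\{1,2,4,\dots\}$ and each $r$, define a scalar and a matrix:

$$Y_{N,r}=\sum_{i:\,s_{iN}<1/\Lambda}\omega_ib_i\sqrt{s_{iN}}\;\psi_{s_{iN}}(z_{ir}),$$

$$Z_{N,r}=\sum_{i:\,s_{iN}<1/(\Lambda b_i^2)}\frac{\omega_i\sqrt{s_{iN}}}{b_i}\;\psi_{s_{iN}}(z_{ir})\,\tilde x_i\tilde x_i^\top.$$

We have $v_{ir}^2=\langle\tilde x_i\tilde x_i^\top,A^{1/2}V_rA^{1/2}\rangle$ and $\|A^{1/2}V_rA^{1/2}\|_F\le\nu_r^2\le N_r^2$. Multiplying the pointwise bounds by $\omega_i$ and summing over $i$ therefore gives

$$\sum_i\omega_iv_{ir}\mathbb 1\{|z_{ir}|\le\tau v_{ir}\}\le\tau\Lambda\sum_i\omega_ib_i^2(N_r^2+v_{ir}^2)+N_r\big(|Y_{N_r,r}|+\|Z_{N_r,r}\|_F\big). \tag{20}$$

**Part 5: averaging over neurons.** By (19), the first term on the right of (20) has average at most $6\tau\Lambda\sqrt n=6/\sqrt\Lambda$.

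For fixed $N$, the coefficients in $Y_{N,r}$ and $Z_{N,r}$ do not depend on $r$, so (17) applies. For fixed $i$, the scales $s_{iN}$ below a given threshold sum to at most twice that threshold. Thus

$$\sum_N\frac1m\sum_rY_{N,r}^2\le10J\sum_i\omega_i^2b_i^2\cdot\frac2\Lambda\le\frac{20J}\Lambda,$$

$$\sum_N\frac1m\sum_r\|Z_{N,r}\|_F^2\le10J\sum_i\frac{\omega_i^2d_i^2}{b_i^2}\cdot\frac2{\Lambda b_i^2}\le\frac{320J}\Lambda.$$

Use $Y_{N_r,r}^2\le\sum_NY_{N,r}^2$, the same bound for $Z$, and Cauchy–Schwarz in $r$. The second term of (20) then has average at most

$$\sqrt5\,\big(\sqrt{20}+\sqrt{320}\big)\sqrt{J/\Lambda}=50\sqrt{J/\Lambda}.$$

So the left side of (6) is at most $56\sqrt{J/\Lambda}$, and (15) completes the proof. ∎

### A.4 Relative stability in nuclear norm

*Proof of Lemma 4.3.* Take $c_0=1/48$. If $n\le\|X\|_2^6$, then for $C$ large enough (3) gives

$$m\ge2R^2n\Lambda^3=2R^2/\tau^2\ge5n\ell/\tau.$$

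In this case, let $\mathcal E$ be the intersection of the events of Lemmas 4.1 and 4.2. Otherwise, let $\mathcal E$ be the event of Lemma 4.1.

Fix $e$ and an admissible $S$ with envelope $(V_r)$. Write $\Delta=S-S^0$ and $g=\|\Gamma_0(e)\|_*$.

**Part 1: inputs with a partner.** If $\Delta_{ir}\ne0$, then $|z_{ir}|\le p$ or $v_{ir}>p\sqrt m/R$. By (d), the bound $\sum_rv_{ir}^2\le m$, and (14), each row of $\Delta$ has at most $2pm+R^2/p^2\le3pm$ nonzero entries. So (10) gives

$$\|\Gamma(\Delta,e')\|_*\le\sqrt{3p}\,\|e'\|_1\qquad\text{for all }e'. \tag{21}$$

Combining this with (b),

$$\|\Gamma(\Delta,(I-\Pi)e)\|_*\le\sqrt{3pq}\,\|e\|_2\le c_0\sqrt\mu\,\|e\|_2\le c_0g.$$

**Part 2: the other inputs.** We claim that

$$\|\Gamma(\Delta,\Pi e)\|_*\le c_0\sqrt\mu\,\|XD_e\Pi\|_*. \tag{22}$$

Suppose first that $n>\|X\|_2^6$, so that $\chi=\|X\|_2^2$. Then (22) follows from (21) and

$$\|\Pi e\|_1=\langle XD_e\Pi,\,XD_{\mathrm{sign}(e)}\rangle\le\|X\|_2\,\|XD_e\Pi\|_*.$$

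Now suppose $n\le\|X\|_2^6$. Take $P\in\mathbb R^{d\times m}$ with $\|P\|_2\le1$. The matrices $V_r'=\frac12(V_r+mP_{\cdot r}P_{\cdot r}^\top)$ form an envelope, and

$$v_{ir}\le\sqrt2\,v_{ir}',\qquad \sqrt m\,|x_i^\top P_{\cdot r}|\le\sqrt2\,v'_{ir}.$$

Put $\omega_i=|(\Pi e)_i|$. Since $\sqrt2R/\sqrt m\le\tau$,

$$\langle\Gamma(\Delta,\Pi e),P\rangle\le\frac{\sqrt2}m\sum_{r,i}\omega_iv'_{ir}\mathbb 1\{|z_{ir}|\le\tau v'_{ir}\}.$$

Apply (6), note that $\|XD_\omega\|_*=\|XD_e\Pi\|_*$, and take the supremum over $P$. This proves (22).

By (c), the right side of (22) is at most $3c_0g$. Adding Part 1 gives $\|\Gamma(\Delta,e)\|_*\le4c_0g=g/12$. ∎

### A.5 Residual descent

*Proof of Lemma 4.4.* Let $P_t=-\mathrm{Polar}(M_t)$, with columns $P_{t,r}$. Then $\|P_t\|_2\le1$ and $\langle-M_t,P_t\rangle=\|M_t\|_*$. Since $\sigma$ is 1-Lipschitz,

$$|e_{t+1,i}-e_{t,i}|\le\eta_t\|P_t^\top x_i\|_2\le\eta_t. \tag{23}$$

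**Part 1: one envelope for the whole run.** Define

$$V_r=\frac mR\sum_{t\ge0}\eta_tP_{t,r}P_{t,r}^\top.$$

This is an envelope, because $\frac1m\sum_rV_r=\frac1R\sum_t\eta_tP_tP_t^\top\preceq I$. By Cauchy–Schwarz,

$$\sum_t\eta_t|x_i^\top P_{t,r}|\le Rv_{ir}/\sqrt m.$$

So a gate with $|z_{ir}|>Rv_{ir}/\sqrt m$ is constant along the polygonal path through $W_0,W_1,\dots$. It follows that a matrix is admissible if each of its rows is an average of the corresponding rows of gate matrices on this path. The averaging weights may differ from row to row.

**Part 2: the buffer.** Fix $t$, and set $W_{-1}=W_0$ and $e_{-1}=e_0$. Unrolling (2) gives

$$-M_t=\sum_i\sum_{k=-1}^t\pi_{ik}\,e_{k,i}\,\Gamma(S(W_k),\mathbf 1_i),$$

where $\pi_{i,-1}=\beta^{t+1}$ and $\pi_{ik}=(1-\beta)\beta^{t-k}K\,\mathbb 1\{i\in I_k\}$ for $k\ge0$. The total weight $\Theta_{i,t}=\sum_k\pi_{ik}$ of sample $i$ satisfies

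$$\Theta_{i,t}-1=(1-\beta)\sum_{k=0}^t\beta^{t-k}\big(K\,\mathbb 1\{i\in I_k\}-1\big).$$

The terms in parentheses sum to zero over each epoch, and their prefix sums have modulus at most $K-1$. Their sum over any interval therefore has modulus at most $2(K-1)$. By Abel summation and (4),

$$|\Theta_{i,t}-1|\le\zeta:=2(K-1)(1-\beta)\le0.01\sqrt{\lambda/n}.$$

For $0\le j\le t$ we also have $\sum_{k\le j}\pi_{ik}=\beta^{t-j}\Theta_{i,j}\le1.01\,\beta^{t-j}$.

Let $\bar S$ be the matrix whose row $i$ is $\Theta_{i,t}^{-1}\sum_k\pi_{ik}S(W_k)_{i\cdot}$. It is admissible by Part 1. By (10) and (23),

$$\begin{aligned}E:=\|M_t+\Gamma(\bar S,e_t)\|_*&\le\sum_i\Big(\zeta|e_{t,i}|+\sum_k\pi_{ik}|e_{k,i}-e_{t,i}|\Big)\\&\le0.01\sqrt\lambda\,\|e_t\|_2+1.01\,n\sum_{j<t}\beta^{t-j}\eta_j.\end{aligned} \tag{24}$$

**Part 3: one step.** The matrix $S'=\int_0^1S(W_t+s\eta_tP_t)\,ds$ is admissible by Part 1. For all real $z,h$ we have $\sigma(z+h)-\sigma(z)=h\int_0^1\sigma'(z+sh)\,ds$. Hence

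$$e_t^\top(e_t-e_{t+1})=\eta_t\langle\Gamma(S',e_t),P_t\rangle.$$

Let $g=\|\Gamma_0(e_t)\|_*$. Applying (7) to $\bar S$ and to $S'$ gives

$$\begin{aligned}\langle\Gamma(S',e_t),P_t\rangle&\ge\|M_t\|_*-\|\Gamma(S',e_t)+M_t\|_*\\&\ge\Big(\tfrac{11}{12}g-E\Big)-\Big(\tfrac2{12}g+E\Big)=\tfrac34g-2E.\end{aligned} \tag{25}$$

By (b), $\frac34g\ge0.53\sqrt\lambda\,\|e_t\|_2$. Together with (24), this yields

$$2e_t^\top(e_t-e_{t+1})\ge\sqrt\lambda\,\eta_t\|e_t\|_2-5n\,\eta_t\sum_{j<t}\beta^{t-j}\eta_j.$$

Finally, $\|e_{t+1}-e_t\|_2^2\le n\eta_t^2$ by (23). Expanding $\|e_{t+1}\|_2^2$ proves (8). ∎

## B Newton–Schulz Steps

Roy & Chakraborty (2026) reduce the Newton–Schulz map to an alignment bound and a spectral-norm bound. We follow that idea, with the Frobenius norm in the second bound.

*Proof of Corollary 3.2.* Replace $R$ by $R/\kappa$, and put $P_t=-\mathcal O(M_t)$. Since $\|P_t\|_F\le1$, the envelope of Appendix A.5 satisfies $\frac1m\sum_r\mathrm{tr}\,V_r\le1$. We restrict admissibility to envelopes with this property.

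The proof of Lemma 4.2 uses the choice of $A$ only through (18). For the restricted envelopes, (18) holds with $A=I$ once $\|\omega\|_2=1$. So (6) holds with $\|\omega\|_2$ in place of $\|XD_\omega\|_*$.

Take $c_0=\kappa/12$, and choose $C_\kappa$ so large that $m\ge2R^2/\tau^2$. Parts (a) and (b) of Lemma 4.1 need only $m\ge8n\ell/\lambda$, so they still apply. Now repeat the duality argument in Part 2 of Appendix A.4, with $\|P\|_F\le1$ and $\omega_i=|e_i|$ for all $i$. It gives

$$\|\Gamma(S,e)-\Gamma_0(e)\|_F\le c_0\sqrt\mu\,\|e\|_2\le\tfrac\kappa{12}\|\Gamma_0(e)\|_F.$$

Measure $g$ and $E$ in Frobenius norm. The bound (24) holds with $\kappa\sqrt\lambda$ in place of $\sqrt\lambda$, and (25) becomes

$$\langle\Gamma(S',e_t),P_t\rangle\ge\kappa\Big(g-\tfrac\kappa{12}g-E\Big)-\Big(\tfrac{2\kappa}{12}g+E\Big)\ge\tfrac34\kappa g-2E.$$

Hence (8) and Section 4.1 hold with $\kappa\sqrt\lambda$ in place of $\sqrt\lambda$.

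It remains to check Muon's map $\mathrm{NS}$, for which $\mathrm{NS}(0)=0$. It applies

$$\phi(s)=s\,(3.4445-4.7750s^2+2.0315s^4)$$

five times to the singular values of $M/\|M\|_F$. The factor in parentheses has negative discriminant as a quadratic in $s^2$, so it is positive everywhere. Thus $\phi^{\circ5}(s)/s$ is a positive polynomial, and on $[0,1]$ it lies between absolute constants $0<c_-\le c_+$. This gives $\|\mathrm{NS}(M)\|_F\le c_+$ and $\langle M,\mathrm{NS}(M)\rangle\ge c_-\|M\|_F$. Take $\mathcal O=\mathrm{NS}/c_+$ and $\kappa=c_-/c_+$. ∎

## C Optimality of the Stability Bound

*Proof of Proposition 4.5.* **Part 1: the kernel.** Distinct inputs satisfy $|x_i^\top x_j|\le1-2/d$. For $k\ge d^2$, the off-diagonal entries of $(X^\top X)^{\circ(2k+2)}$ are at most $e^{-4d}\le1/(2n)$, so this matrix is $\succeq I/2$. By (11) and (12), $\lambda_0\ge1/(12\pi d)\ge1/(40d)$.

**Part 2: the vector $e$.** For $T\subseteq\{2,\dots,d\}$, consider the vector with entries $n^{-1/2}\prod_{j\in T}\epsilon_j$. These $n$ vectors form an orthonormal basis. The sum of $\|\Gamma_0(e)\|_F^2$ over any orthonormal basis equals $\|S^0\|_F^2/m\le n$. So for some $T$, the corresponding vector $e$ has $\|\Gamma_0(e)\|_F\le1$. Hence $\|\Gamma_0(e)\|_*\le\sqrt d$.

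**Part 3: inputs near an activation boundary.** Let $h=\sqrt{n/m}/(3d)$, so that $h\sqrt d\le1/3$. Put

$$F_r=\{i:|z_{ir}|\le h\sqrt d\}.$$

The variables $|F_r|/n$ are independent, lie in $[0,1]$, and have mean at least $h\sqrt d/2$. By (9),

$$\frac1m\sum_r|F_r|\ge\frac{nh\sqrt d}4,$$

except with probability $e^{-mh\sqrt d/16}\le e^{-n/(48\sqrt d)}$.

**Part 4: rounding the neurons.** We construct two matrices $W^\pm$. Leave neuron $r$ unchanged if $F_r$ is empty. Otherwise, move each coordinate $j\ge2$ by at most $h$ to a value $hk_j$, where the integer $k_j$ is odd for $j\in T$ and even for $j\notin T$. Put $\Sigma(\epsilon)=\sum_{j\ge2}k_j\epsilon_j$. Then

$$\Sigma(\epsilon)\equiv\sum_jk_j-2\,|\{j\in T:\epsilon_j=-1\}|\pmod4.$$

So $e$ is constant on each level set of $\Sigma$.

Let $w_{r1}$ be the first coordinate of $w_r(0)$. On $F_r$ we have $|w_{r1}+h\Sigma(\epsilon)|\le2hd$, so $\Sigma$ takes at most $5d$ values there. Some value $k^\ast$ is thus taken at least $|F_r|/(5d)$ times. Set the first coordinate of the neuron to $h(-k^\ast\pm\frac12)$ in $W^\pm$. Each neuron moves by at most $3hd$, so $\|W^\pm-W_0\|_F\le\sqrt n$.

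**Part 5: the change in the gradient.** The gates of neuron $r$ at $W^+$ and $W^-$ differ exactly on $\{\Sigma=k^\ast\}$, and all of them change in the same direction. On that set $e$ is constant, and every input has first coordinate $d^{-1/2}$. So entry $(1,r)$ of $\Gamma(S(W^+),e)-\Gamma(S(W^-),e)$ has modulus at least $|F_r|/(5d\sqrt{mnd})$.

The nuclear norm is at least the Euclidean norm of the first row. By Cauchy–Schwarz and Part 3,

$$\|\Gamma(S(W^+),e)-\Gamma(S(W^-),e)\|_*\ge\frac{\frac1m\sum_r|F_r|}{5d^{3/2}\sqrt n}\ge\frac n{60d^2\sqrt m}\ge2\sqrt d.$$

By the triangle inequality, one of $W^+$ and $W^-$ has the required property. ∎
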